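# Low-Rank Multi-Dictionary Selection with Linearly Many Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-dictionary coding represents a data matrix through a few left atoms, a few right atoms and a low-rank coefficient matrix. Ma, McNeil, Magner and Bogdanov select these atoms greedily from the best aligned pairs. Their denoising guarantee is asymptotic and covers a constant number $s$ of nonzero coefficients in almost orthonormal dictionaries. We ask: *how many atoms does greedy selection need, and how accurate is it, when the dictionaries are over-complete and $s$ is large?*

Let the signal have rank $r$ and use $d$ atoms in total, so that $s$ can be of order $d^2$. We assume only that small sub-dictionaries have bounded condition number. We prove that top-$k$ selection stops after $O(\min\{s,rd\Lambda\})$ rounds, where $\Lambda=\min\{r,\log(1+d/r)\}$, and we bound its error in finite samples. For bounded rank, $s$ can then be a constant fraction of the number of data entries. We also show that the rule can need $\Omega(\min\{s,rd\})$ atoms. Finally, a rule that pools alignment scores uses $O(d)$ atoms at every rank and attains the minimax error rate above an explicit signal level.

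## 1 Introduction

Two-way data can often be coded as $X\approx\Psi Z\Phi^T$, with one dictionary per mode and a sparse, low-rank matrix $Z$. The LRMDS method of Ma et al. [1] scores each pair of atoms against the current residual, adds the best pairs to two growing sub-dictionaries, and refits. Its appeal is that $a$ left atoms and $b$ right atoms give access to $ab$ coefficients.

The existing theory does not explain this advantage. Theorem 4.1 of [1] states that the relative denoising error is $o(1)$ under three conditions:

- $Z$ has $s=\Theta(1)$ nonzero entries, each of size $\Theta(1)$.
- The data matrix is $N\times M$ with $M=o(\sqrt N)$.
- The dictionaries are asymptotically orthonormal.

Standard matching pursuit arguments do not explain it either. The best pair may remove only a $1/s$ fraction of the residual energy, so these arguments need order $s$ rounds. They also need every set of that many atoms to be linearly independent. For over-complete dictionaries this forces $s\le\min\{N,M\}$.

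We use the rank of $Z$ to pass this barrier. Write $d=a+b$, and let $\tau^2$ be the noise variance per entry. Our contributions are the following.

**• Scalability.** Top-$k$ selection needs $O(\min\{s,rd\Lambda\})$ rounds, which is $O(d)$ for bounded rank. Any bound on the condition numbers of small sub-dictionaries suffices (Theorem 4.1).

**• Accuracy.** For bounded $k$ and $r$, its squared error is $O(\tau^2s)$ up to a logarithm when the rank constraint is imposed in the final fit. No condition is placed on the sizes of the coefficients or on the ratio of $M$ to $N$ (Theorem 4.1).

**• Sharpness.** The rule can need $\Omega(\min\{s,rd\})$ atoms, even without noise and with condition number arbitrarily close to one (Theorem 4.2).

**• An optimal rule.** Pooled scores reduce the number of atoms to $O(d)$ at every rank. Above an explicit signal level they give the minimax rate (Theorem 4.3).

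## 2 Related work

**Greedy sparse coding.** Tropp [4] gave an $\ell_1$ condition under which orthogonal matching pursuit (OMP) makes no wrong choice. Zhang [5] showed that restricted isometry suffices if $O(s)$ iterations are allowed; see also [6]. These results apply to 2D-OMP [7]. However, a Kronecker product has restricted isometry of order $s$ only if both factors do [8], which leads to the barrier above. We follow [5] in tolerating wrong choices, and our certificates are a relaxed form of the condition in [4].

**2D and multi-way coding.** Growing a product support from the best aligned pair goes back to the N-BOMP algorithm of Caiafa and Cichocki [2]. Its analysis and that of later tensor variants [3] use coherence. With at least $2N$ atoms in $\mathbb R^N$, coherence conditions allow only $O(\sqrt N)$ active atoms. A different algorithm, hierarchical hard thresholding pursuit [8, 9], needs restricted isometry only at orders $3a$ and $2b$. It requires small isometry constants and fits $ab$ free coefficients, without using the rank. We know of no earlier bound linear in $d$ for the best-pair rule under restricted isometry.

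**Sparse and low-rank denoising.** For identity dictionaries, Yang, Ma and Buja [10] proved a minimax lower bound. They nearly attained it for large singular values of comparable size. Ma, Ma and Sun [11] treat one design matrix. Yu, Gupta and Kolar [12] treat general losses, given a good initial estimate, with an error bound that grows with the ratio of the extreme singular values. Theorem 4.3 allows two over-complete dictionaries and any such ratio, and it loses no logarithm. Its algorithm combines simultaneous OMP [13], the row score of [9], and projection on estimated singular vectors as in [10, 11].

## 3 Preliminaries

The dictionaries $\Psi\in\mathbb R^{N\times I}$ and $\Phi\in\mathbb R^{M\times J}$ have unit columns $\psi_i$ and $\phi_j$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of absolute entries.

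For a set $S$ of left indices, $\Pi_S$ is the orthogonal projector onto the span of $\Psi_S$, and $\Pi_S^\perp=\mathrm{Id}-\Pi_S$. For a set $T$ of right indices, $\Pi_T$ is defined from $\Phi_T$. The orthogonal projection of a matrix $H$ onto
$$\mathcal H(S,T)=\operatorname{span}\{\psi_i\phi_j^T:i\in S,\ j\in T\}$$
is $\Pi_SH\Pi_T$.

The coding step of [1] minimizes $\|X-\Psi_SYW\Phi_T^T\|_F$ over $Y,W$ with inner dimension $r$. An optimal fitted matrix is the rank-$r$ truncated SVD of $\Pi_SX\Pi_T$. We denote it by $\mathrm{Fit}(S,T)$.

## 4 Problem formulation and solutions

### 4.1 Problem formulation

**Problem definition:** *We observe $X=R+Q$, where $R=\Psi Z\Phi^T$ has a sparse low-rank code $Z$ and $Q$ is noise. Find small sets $S,T$ for which $R_{reconst}=\mathrm{Fit}(S,T)$ is close to $R$.*

### 4.2 Iterative atom selection and coding

**Algorithm 1 (top-$k$ selection).** The parameters are $k$, $r$ and a threshold $\lambda$. Start from $S=T=\emptyset$ and repeat:

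1. Form the *projection residual* $E=X-\Pi_SX\Pi_T$, or the *rank-$r$ residual* $E=X-\mathrm{Fit}(S,T)$.
2. Give each pair $(i,j)\notin S\times T$ the score $|\psi_i^TE\phi_j|$.
3. If no score exceeds $\lambda$, return $\mathrm{Fit}(S,T)$.
4. Add the indices of the $k$ best pairs (or of all pairs, if fewer remain) to $S$ and $T$. This completes a *round*.

With the rank-$r$ residual, this is LRMDS with an exact coding step and a stopping rule. With the projection residual, the rank is imposed only at the end, and for $k=1$ the selection is that of N-BOMP. The two residuals agree on noiseless data of rank at most $r$. The pseudocode in [1] counts $k$ new atoms per round instead of $k$ pairs, and our proofs cover both conventions.

The second algorithm scores an atom by a whole row of alignments. For a family $\mathcal F$ of matrices, the routine $\mathrm{Pool}(X,\Psi,\mathcal F,n)$ starts from $S=\emptyset$. It then adds to $S$, $n$ times, an index $i$ maximizing
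$$\max_{F\in\mathcal F}\|\psi_i^T\Pi_S^\perp XF\|.$$

**Algorithm 2 (pooled selection).** The parameters are $a,b,r$ and budgets $n_a,n_b$.

1. Let $S=\mathrm{Pool}(X,\Psi,\{\Phi_{T_0}:|T_0|=b\},n_a)$ and $T=\mathrm{Pool}(X^T,\Phi,\{\Psi_{S_0}:|S_0|=a\},n_b)$.
2. Let $\tilde U,\tilde V$ be orthonormal bases of the column and row spaces of $\tilde R=\mathrm{Fit}(S,T)$.
3. Let $S'=\mathrm{Pool}(X,\Psi,\{\tilde V\},n_a)$ and $T'=\mathrm{Pool}(X^T,\Phi,\{\tilde U\},n_b)$.
4. Return $\mathrm{Fit}(S\cup S',T\cup T')$.

In Step 1, the score of $\psi_i$ is the Euclidean norm of the $b$ entries of largest magnitude in row $i$ of $\Psi^T\Pi_S^\perp X\Phi$. The algorithm therefore runs in polynomial time.

### 4.3 Theoretical analysis of atom selection

**Noise model:** The entries of $Q$ are independent $\mathcal N(0,\tau^2)$ variables, with $\tau\ge0$. The scaling in [1] is $\tau^2=\sigma^2/(NM)$. For a failure probability $\delta\in(0,1)$, put $L=\log(3IJ/\delta)$.

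**Low rank and sparsity assumptions:** The matrix $Z$ has rank at most $r$ and at most $s$ nonzero entries. These lie in a block $A\times B$ with $|A|=a$ and $|B|=b$. Without loss of generality, $1\le r\le\min\{a,b\}$ and $\max\{a,b\}\le s\le ab$. Define
$$d=a+b,\qquad \Lambda=\min\{r,\log(1+d/r)\}\ge1,\qquad n_0=\min\{s,\ rd\Lambda\}.$$

**Assumption on the dictionaries:** We call $\Psi$ *$(m,\kappa)$-conditioned* if
$$\kappa^{-1}\|x\|^2\le\|\Psi x\|^2\le\kappa\|x\|^2$$
for every $x$ with at most $m$ nonzero entries. The constant $\kappa\ge1$ need not be close to one. For fixed $\kappa>1$ and $I=O(N)$, independent uniformly random atoms have this property with high probability for some $m=\Omega(N)$ [14].

This is weaker than the assumption in [1], which is written as $\|\Sigma^{1/2}\|_{op,\infty}=o(1)$ for the Gram matrix $\Sigma$. That condition cannot hold literally, since each row of $\Sigma^{1/2}$ has Euclidean norm one. We read it as $\|\Sigma-\mathrm{Id}\|_{op,\infty}=o(1)$, following the explanation given there. It then implies $(m,1+o(1))$-conditioning for every $m$, and it excludes over-complete dictionaries.

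**Statement of the guarantees:** Our main result concerns Algorithm 1.

**Theorem 4.1 (Rounds and accuracy of top-$k$ selection).** *Let $k\ge1$ and $n=\lceil530\kappa^2n_0\rceil$. Suppose that both dictionaries are $(2kn,\kappa)$-conditioned. With probability at least $1-\delta$, the following hold with absolute implied constants.*

*(i) With the projection residual and $\lambda=22\tau\sqrt{kL}$, Algorithm 1 stops after fewer than $n$ rounds, and*
$$\|R-R_{reconst}\|_F^2=O\big(\kappa^2k\,\tau^2\,(sL+rn_0)\big).$$

*(ii) With the rank-$r$ residual and $\lambda=40\tau\sqrt{knL}$, it stops after fewer than $n$ rounds, and*
$$\|R-R_{reconst}\|_F^2=O\big(\kappa^4k\,\tau^2\,s\,n_0L\big).$$

*In particular, recovery is exact when $\tau=0$.*

In part (i), the algorithm does not need to know $a$, $b$, $s$ or $\kappa$.

Under the hypotheses of [1], both parts give squared error $O(\log N/(NM))$ with probability $1-1/N$. The one-round estimator with $k\ge s$ considered there obeys the same bound. Indeed, $\Psi^TX\Phi=Z+o(1)$ entrywise in that setting, so the first round captures the support and Lemma A.2 applies.

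The theorem reaches well beyond that setting. Let $k,r,\kappa$ be bounded and $M=\Theta(N)$, and take the random over-complete dictionaries above. Then $a$ and $b$ may be small constant multiples of $N$, so $s$ may be of order $NM$. Only $O(a+b)$ atoms are selected. If $\|R\|_F=\Theta(1)$ and the noise is scaled as in [1], part (i) gives relative error $o(1)$ whenever $s=o(NM/\log N)$.

The dependence of $n_0$ on the rank is necessary.

**Theorem 4.2 (Lower bound for top-$k$ selection).** *Let $\kappa>1$ and $\eta=1-\kappa^{-1/2}$. Let $a,b,r,s$ be as above, with $d\ge64/\eta^2$. There are dictionaries that are $(m,\kappa)$-conditioned for every $m$, and a signal $R\ne0$ with these parameters, with the following property. On input $X=R$, for every $k$ and either residual, all sets $S,T$ reached by Algorithm 1 with*
$$|S|+|T|\le\frac{\eta^2}{256}\min\{s,rd\}$$
*satisfy $\|R-\mathrm{Fit}(S,T)\|_F^2\ge\frac34\|R\|_F^2$.*

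For fixed $k$ and $\kappa>1$, the two theorems determine the worst-case number of atoms up to the factor $\Lambda$. They determine it up to a constant when $r=O(1)$ or $s=O(rd)$.

Pooling removes the rank from the number of atoms. It also replaces $sL$ in the error by
$$\mathcal D=r(a+b)+a\log\frac{eI}{a}+b\log\frac{eJ}{b}.$$

**Theorem 4.3 (Accuracy of pooled selection).** *Let $n_a=\lceil35\kappa^3a\rceil$ and $n_b=\lceil35\kappa^3b\rceil$. Suppose that $\Psi$ is $(2n_a,\kappa)$-conditioned and $\Phi$ is $(2n_b,\kappa)$-conditioned. Algorithm 2 selects at most $2n_a$ left atoms and $2n_b$ right atoms. With probability at least $1-\delta$,*
$$\|R-R_{reconst}\|_F^2\le C_\kappa\min\Big\{\tau^2abL,\ \ \tau^2\big(\mathcal D+\log\tfrac1\delta\big)+\sum_{l:\ \sigma_l^2\le C_\kappa\tau^2abL}\sigma_l^2\Big\}.$$
*Here $\sigma_l$ are the singular values of $R$, and $C_\kappa$ depends only on $\kappa$. If every nonzero $\sigma_l^2$ exceeds $3C_\kappa\tau^2ab\log(3IJ)$, then*
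$$\mathbb E\|R-R_{reconst}\|_F^2=O_\kappa(\tau^2\mathcal D).$$

The last rate cannot be improved, even for identity dictionaries. For $\min\{a,b\}\ge2r$, Theorem 1 of [10] considers rank-$r$ matrices supported on an $a\times b$ block, with nonzero singular values in $[\sigma_*,2\sigma_*]$. It shows that every estimator has worst-case risk $\Omega(\min\{\sigma_*^2,\tau^2\mathcal D\})$ on this class.

The proofs are in Appendix A. For Theorem 4.1, the idea is to write the score of the chosen pair as a linear combination of other scores plus a pure noise term. If the coefficients have $\ell_1$ norm at most $1/2$, the chosen pair can be the best one only when all scores are at the noise level. Low rank guarantees such a representation in all but $O(\kappa^2n_0)$ rounds, whichever atoms are chosen.

## 5 Conclusion

The cost of best-pair selection is governed by the rank times the number of active atoms, which can be far below the number of coefficients. This extends the guarantee of [1] from constant sparsity to, at bounded rank, sparsity proportional to the size of the data. Pooled scores give the optimal order of atoms and, for strong enough signals, the minimax error.

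We have not determined whether the factor $\Lambda$ is needed, or the extra factor $n_0$ in the error of Theorem 4.1(ii). We do not claim that the signal level in Theorem 4.3 is optimal, and we have not optimized constants.

# Supplemental Material

Section A.1 collects four general lemmas. Sections A.2–A.4 prove the three theorems.

## A Proofs

### A.1 Supporting lemmas

We use three standard Gaussian facts [15, 16]:

- $\Pr(\chi^2_m>2m+3x)\le e^{-x}$.
- An $m_1\times m_2$ standard Gaussian matrix has expected spectral norm at most $\sqrt{m_1}+\sqrt{m_2}$.
- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\sqrt{2x}$ with probability at most $e^{-x}$.

We also use an elementary observation.

**(O)** If $\mathcal V_1\subseteq\mathcal V_2\subseteq\cdots$ are subspaces and $v_t\in\mathcal V_{t+1}$ are unit vectors, then the projections of $v_t$ onto $\mathcal V_t^\perp$ are pairwise orthogonal and have norm at most one.

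Let $\nu_{r'}(m_1,m_2)$ be the supremum of $\langle H,Q\rangle$ over matrices $H$ with $\|H\|_F\le1$ and rank at most $r'$ that lie in some $\mathcal H(S,T)$ with $|S|\le m_1$ and $|T|\le m_2$.

**Lemma A.1 (Noise on sub-dictionaries).** *Let $K=\binom{I}{\min\{m_1,I\}}\binom{J}{\min\{m_2,J\}}$. With probability at least $1-\delta/3$,*
$$\nu_{r'}(m_1,m_2)\le\tau\Big(\sqrt{r'}\,(\sqrt{m_1}+\sqrt{m_2})+\sqrt{2\log(3K/\delta)}\Big).$$

*Proof.* For fixed $S,T$, the supremum is a 1-Lipschitz function of $Q$ and is at most $\sqrt{r'}\|\Pi_SQ\Pi_T\|$. Its mean is therefore at most $\tau\sqrt{r'}(\sqrt{m_1}+\sqrt{m_2})$. Apply concentration and a union bound over the $K$ maximal pairs $S,T$. ∎

**Lemma A.2 (Error of the coding step).** *If $|S|\le m_1$ and $|T|\le m_2$, then*
$$\|R-\mathrm{Fit}(S,T)\|_F\le\|R-\Pi_SR\Pi_T\|_F+2\nu_{2r}(m_1,m_2).$$

*Proof.* The matrix $H=\mathrm{Fit}(S,T)-\Pi_SR\Pi_T$ lies in $\mathcal H(S,T)$ and has rank at most $2r$. Comparing the fit with the feasible matrix $\Pi_SR\Pi_T$ gives $\|\Pi_SQ\Pi_T-H\|_F\le\|\Pi_SQ\Pi_T\|_F$. Hence $\|H\|_F^2\le2\langle H,Q\rangle\le2\nu_{2r}(m_1,m_2)\|H\|_F$. ∎

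The next lemma is a form of the weighted Hardy inequality, with the classical telescoping proof (compare [17, Chapter IX]). For a sequence $v_t$ we write $\Delta v_t=v_t-v_{t+1}$.

**Lemma A.3 (Hardy-type inequality).** *Let $z\in\mathbb R^s$, let $\Omega_1\supseteq\dots\supseteq\Omega_n$ be sets of coordinates, and let $\rho_1\ge\dots\ge\rho_{n+1}\ge0$. If $\|z_{\Omega_t}\|^2\le\gamma\rho_t$ for all $t\le n$, then, with $0/0=0$,*
$$\sum_{t=1}^n\Big(\frac{\|z_{\Omega_t}\|_1}{\rho_t}\Big)^2\Delta\rho_t\le4\gamma s.$$

*Proof.* Discard the final indices at which $z_{\Omega_t}=0$. We may then set $\Omega_{n+1}=\emptyset$ and $\rho_{n+1}=0$, which can only increase the sum. Put $l_t=\|z_{\Omega_t}\|_1$ and $u_t=\|z_{\Omega_t}\|^2$.

Let $v$ be either of the sequences $u$ and $\rho$. Define $f_t=\max_c(2cl_t-c^2v_t)\ge0$, so that $f_{n+1}=0$. For $t\le n$ the maximizer is $c_t=l_t/v_t$, and so $\Delta f_t\le2c_t\Delta l_t-c_t^2\Delta v_t$. Summing gives
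$$\sum_t(l_t/v_t)^2\Delta v_t\le2\sum_t(l_t/v_t)\Delta l_t.\tag{1}$$

Let $h=\sum_t(l_t/u_t)\Delta l_t$. Since $(\Delta l_t)^2\le|\Omega_t\setminus\Omega_{t+1}|\,\Delta u_t$, Cauchy–Schwarz and (1) with $v=u$ give $h^2\le2sh$. Thus $h\le2s$. With $v=\rho$, the right side of (1) is at most $2\gamma h\le4\gamma s$. ∎

The following lemma turns low rank into a bound on the number of rounds. Its second half adapts the argument that bounds the $\ell_1$ norm of an impulse response by Hankel singular values [18].

**Lemma A.4 (Matrices with low-rank corners).** *Let $G$ have $a$ rows and $\|G\|\le\beta$. Give each column $t$ a level $\pi_t\in\{0,\dots,a\}$. Suppose that for each $c\in\{0,\dots,a-1\}$ the corner $G^{(c)}=(G_{it})_{i>c,\ \pi_t\le c}$ has rank at most $r$. Then the number $m$ of columns with $\sum_{i>\pi_t}|G_{it}|>1/2$ satisfies*
$$m\le64\beta^2\,ra\,\min\{r,\log(1+a/r)\}.$$

*Proof.* Delete the other columns, which preserves the hypotheses, and assume $m\ge1$. Call the entry $(i,t)$ *active* if $i>\pi_t$.

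*The logarithmic bound.* An active entry lies in exactly $i-\pi_t$ corners. Also $\|G^{(c)}\|_F^2\le r\beta^2$ and $\|G\|_F^2\le a\beta^2$. Therefore
$$\sum_t\sum_{i>\pi_t}(r+i-\pi_t)G_{it}^2\le2ra\beta^2.$$
Apply Cauchy–Schwarz in each column, using $\sum_{u=1}^a(r+u)^{-1}\le\log(1+a/r)$. This gives $m/4\le2ra\beta^2\log(1+a/r)$.

*The bound without a logarithm.* Repeat each row $m$ times and each column $a$ times, and divide by $\sqrt{am}$. The resulting $am\times am$ matrix has the same spectral norm and the same corner ranks. The absolute values of its active entries sum to more than $\sqrt{am}\,m/2$.

Arrange its rows and columns in one list of length $2am$. Sort the copies of row $i$ by the key $i$ and the copies of column $t$ by the key $\pi_t+1/2$. An entry is active exactly when its column position $x$ is smaller than its row position $y$.

Fix an integer $u$. The active entries with $x+y=u$ occupy distinct rows and distinct columns of the submatrix $\{x<u/2<y\}$. Their absolute sum is the inner product of this submatrix with a signed partial permutation matrix, so it is at most the nuclear norm of the submatrix. The submatrix is contained in a corner, so its nuclear norm is at most $r\beta$.

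There are fewer than $4am$ values of $u$. Hence $\sqrt{am}\,m/2\le4am\,r\beta$, that is, $m\le64\beta^2r^2a$. ∎

### A.2 Proof of Theorem 4.1

A *history* is a sequence of $n$ lists of $k$ index pairs, with repetitions allowed. Let $S_t,T_t$ collect the indices in the lists before list $t$. We require that the first pair $(i_t,j_t)$ of list $t$ lie outside $S_t\times T_t$. There are at most $(IJ)^{kn}$ histories.

Since $n\ge d$, the sets $A\cup S_t$ and $B\cup T_t$ have size at most $2kn$ for $t\le n+1$. Write
$$\mathcal P_t^\perp H=H-\Pi_{S_t}H\Pi_{T_t},\qquad R_t=\mathcal P_t^\perp R.$$
Let $Z_t$ be $Z$ with its entries in $S_t\times T_t$ set to zero. Then $R_t=\mathcal P_t^\perp(\Psi Z_t\Phi^T)$. Moreover, $R_t$ has a code that is supported in $(A\cup S_t)\times(B\cup T_t)$ and agrees with $Z$ outside $S_t\times T_t$. Applying the conditioning assumption on each side gives
$$\|Z_t\|_F\le\kappa\|R_t\|_F.\tag{2}$$

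The main lemma involves neither the noise nor the selection rule.

**Lemma A.5 (Certificates).** *For every history there are deterministic matrices $C_1,\dots,C_n\in\mathbb R^{I\times J}$ such that the following hold for*
$$D_t=\mathcal P_t^\perp\big(\psi_{i_t}\phi_{j_t}^T-\Psi C_t\Phi^T\big).$$

*(a) $\langle D_t,R\rangle=0$ and $\|D_t\|_F\le1$.*

*(b) The $D_t$ split into at most three families, each pairwise orthogonal.*

*(c) $\|C_t\|_1>1/2$ for at most $265\kappa^2n_0\le n/2$ values of $t$.*

*Proof.* Put $p_t=\Pi_{S_t}^\perp\psi_{i_t}$ and $q_t=\Pi_{T_t}^\perp\phi_{j_t}$. Observation (O) applies to both sequences. Call a round *bad* if its certificate has $\|C_t\|_1>1/2$.

*Step 1: a certificate available in every round.* Let
$$K_t=\mathcal P_t^\perp(\psi_{i_t}\phi_{j_t}^T)=p_t\phi_{j_t}^T+(\psi_{i_t}-p_t)q_t^T,\qquad C_t=\frac{\langle K_t,R\rangle}{\|R_t\|_F^2}\,Z_t,$$
with $C_t=0$ if $R_t=0$. Then $D_t$ is the projection of $\psi_{i_t}\phi_{j_t}^T$ onto $(\mathcal H(S_t,T_t)+\mathbb RR)^\perp$. By (O), these matrices satisfy (a) and are pairwise orthogonal.

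Define $\rho_t=\|\Pi_{S_t}^\perp R\|_F^2+\|R\,\Pi_{T_t}^\perp\|_F^2$. The orthogonal decomposition $R_t=\Pi_{S_t}^\perp R+\Pi_{S_t}R\,\Pi_{T_t}^\perp$ and its mirror image give
$$\|R_t\|_F^2\le\rho_t\le2\|R_t\|_F^2.\tag{3}$$
The vectors $p_t,q_t$ have norm at most one, lie in the new spans, and are orthogonal to the old ones. Hence $\Delta\rho_t\ge\|p_t^TR\|^2+\|Rq_t\|^2$.

Let $U,V$ be orthonormal bases of the column and row spaces of $R$, and set
$$\ell_t=\|V^T\phi_{j_t}\|^2+\|U^T(\psi_{i_t}-p_t)\|^2\le2.$$
Since $R=RVV^T=UU^TR$, Cauchy–Schwarz gives $\langle K_t,R\rangle^2\le\ell_t\Delta\rho_t$. Put $h_t=\sqrt{\Delta\rho_t}\,\|Z_t\|_1/\rho_t$. By (2), (3) and Lemma A.3,
$$\|C_t\|_1\le2\sqrt{\ell_t}\,h_t,\qquad\sum_th_t^2\le4\kappa^2s.\tag{4}$$
Thus $\sum_t\|C_t\|_1^2\le32\kappa^2s$, and at most $128\kappa^2s$ rounds are bad. This proves the lemma if $n_0=s$. Otherwise we divide the rounds into three types.

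*Step 2: both indices are new.* For rounds with $i_t\notin S_t$ and $j_t\notin T_t$, keep the certificate of Step 1. Over these rounds the $i_t$ are distinct, and so are the $j_t$. The matrix with columns $\phi_{j_t}$ therefore has norm at most $\sqrt\kappa$. The matrix with columns $\psi_{i_t}-p_t$ has norm at most $\sqrt\kappa+1\le2\sqrt\kappa$.

As $U$ and $V$ have at most $r$ columns, the $\ell_t$ sum to at most $5\kappa r$ over these rounds. By (4) and Cauchy–Schwarz, the norms $\|C_t\|_1$ sum to at most $\sqrt{80\kappa^3rs}$. Since $\sqrt s\le d/2$, at most $9\kappa^2rd$ of these rounds are bad.

*Step 3: only the left index is new.* Suppose $j_t\in T_t$. Let $\tilde p_t$ be the projection of $\psi_{i_t}$ onto $(\operatorname{span}\Psi_{S_t}+\operatorname{col}R)^\perp$, and put $w_t=p_t-\tilde p_t$. Then $w_t\in\Pi_{S_t}^\perp(\operatorname{col}R)$, so
$$w_t=\Pi_{S_t}^\perp\Psi x_t\quad\text{for some }x_t\in\operatorname{col}Z.$$
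Let $y_t$ be $x_t$ with its coordinates in $S_t$ set to zero, and take $C_t=y_te_{j_t}^T$. Because $j_t\in T_t$,
$$D_t=(p_t-w_t)\phi_{j_t}^T=\tilde p_t\phi_{j_t}^T.$$
The $\tilde p_t$ are orthogonal to $\operatorname{col}R$, and (O) applies to them. So these $D_t$ satisfy (a) and are pairwise orthogonal.

It remains to count the bad rounds of this type. Write $w_t=\Psi g_t$, where $g_t$ is supported in $A\cup S_t$ and agrees with $x_t$ outside $S_t$. The matrix with columns $w_t=p_t-\tilde p_t$ has norm at most $2$. All the $g_t$ are supported in the single set $A\cup S_{n+1}$, so the matrix with columns $g_t$ has norm at most $2\sqrt\kappa$. Let $G$ be its restriction to the rows in $A$.

Number the elements of $A$ in order of selection, with unselected ones last, so that $A\cap S_t=\{1,\dots,\pi_t\}$. In a corner, where $i>c\ge\pi_t$, we have $G_{it}=x_t(i)$. Every $x_t$ lies in $\operatorname{col}Z$, so each corner has rank at most $r$. Also $\|C_t\|_1=\sum_{i>\pi_t}|G_{it}|$. By Lemma A.4, at most $256\kappa\,ra\Lambda$ of these rounds are bad.

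*Step 4: only the right index is new.* Transposing Step 3 gives a third orthogonal family, with at most $256\kappa\,rb\Lambda$ bad rounds.

The three counts add up to at most $265\kappa^2rd\Lambda$. ∎

We now complete the proof of the theorem.

**Noise events.** Fix a history. By (a) and (b), $\sum_t\langle D_t,Q\rangle^2$ is at most three times the squared norm of the projection of $Q$ onto $\operatorname{span}\{D_t\}$. This space has dimension at most $n$. Apply the $\chi^2$ bound with $x=knL$ and take a union bound over histories. With probability at least $1-\delta/3$,
$$\sum_{t=1}^n\langle D_t,Q\rangle^2\le15\tau^2knL\quad\text{for every history.}\tag{5}$$
By Lemma A.1, with probability at least $1-2\delta/3$,
$$\nu_1(kn,kn)\le4\tau\sqrt{knL},\qquad\nu:=\nu_{2r}(2kn,2kn)\le\tau\big(4\sqrt{rkn}+2\sqrt{knL}\big).\tag{6}$$
Assume (5) and (6) from now on.

**Accuracy of the scores.** Let $E_t=\mathcal P_t^\perp X$ and $m_t=\max_{i,j}|\psi_i^TE_t\phi_j|$. The entries $\psi_i^TE_t\phi_j$ vanish on $S_t\times T_t$. In case (i), the algorithm scores with $E_t$ itself. In case (ii), for $t\le n$, its residual differs from $E_t$ in spectral norm by
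$$\sigma_{r+1}(\Pi_{S_t}X\Pi_{T_t})\le\|\Pi_{S_t}Q\Pi_{T_t}\|\le\nu_1(kn,kn)\le\lambda/10.$$
So in both cases every score is within $\lambda/10$ of $|\psi_i^TE_t\phi_j|$. In both cases we also have $\lambda^2\ge484\tau^2kL$.

**The number of rounds.** Suppose that the algorithm completes $n$ rounds. It generates a history in which $(i_t,j_t)$ is a best pair of round $t$. In each round,
$$m_t>0.9\lambda,\qquad|\psi_{i_t}^TE_t\phi_{j_t}|\ge m_t-0.2\lambda.$$
On the other hand, the definition of $D_t$ and (a) give
$$\psi_{i_t}^TE_t\phi_{j_t}=\langle C_t,\Psi^TE_t\Phi\rangle+\langle D_t,Q\rangle.$$
If $\|C_t\|_1\le1/2$, it follows that $|\langle D_t,Q\rangle|\ge m_t/2-0.2\lambda>\lambda/4$. By (c), this happens in at least $n/2$ rounds. Hence
$$\sum_t\langle D_t,Q\rangle^2>n\lambda^2/32\ge15\tau^2knL,$$
which contradicts (5).

**The error.** The algorithm therefore stops with sets $S_t,T_t$ for some $t\le n$, and then $m_t\le1.1\lambda$. The matrix $R_t$ has rank at most $2r$ and lies in $\mathcal H(A\cup S_t,B\cup T_t)$. Using (2),
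$$\|R_t\|_F^2=\langle Z_t,\Psi^TE_t\Phi\rangle-\langle R_t,Q\rangle\le m_t\|Z_t\|_1+\nu\|R_t\|_F\le\big(1.1\kappa\sqrt s\,\lambda+\nu\big)\|R_t\|_F.$$
Lemma A.2 now yields
$$\|R-R_{reconst}\|_F\le1.1\kappa\sqrt s\,\lambda+3\nu.$$
Substitute (6) and the two values of $\lambda$. Since $n=O(\kappa^2n_0)$, $n_0\le s$ and $r\le s$, both bounds follow. ∎

### A.3 Proof of Theorem 4.2

By transposition, assume $a\ge b$. Let $a_0$ be the largest power of two not exceeding $a$, and set
$$r_0=\min\{r,\lfloor s/a\rfloor,a_0\},\qquad\varepsilon=2/\sqrt{a_0},\qquad w=\lfloor\eta^2a_0/16\rfloor.$$
Since $a_0>d/4$, we have $w\ge1$, and hence $w\ge\eta^2a/64$. Also $r_0\ge\frac12\min\{r,s/a\}$. Therefore
$$r_0w\ge\frac{\eta^2}{256}\min\{s,rd\},\qquad w\varepsilon^2\le\frac{\eta^2}{4}\le\frac14.$$

**The construction.** Let $\Phi$ be the $b\times b$ identity. Label the standard basis of $\mathbb R^{a+r_0w}$ as $e_1,\dots,e_a$ and $f_{j,l}$, with $j\le r_0$ and $l\le w$. Let $h_1,\dots,h_{r_0}$ be orthonormal Hadamard vectors on the first $a_0$ coordinates, where their entries are $\pm a_0^{-1/2}$.

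The atoms of $\Psi$ are $e_1,\dots,e_a$ and the *decoys*
$$\psi_{j,l}=\varepsilon h_j+\sqrt{1-\varepsilon^2}\,f_{j,l}.$$
Then $\|\Psi-\mathrm{Id}\|\le\varepsilon\sqrt w+\varepsilon^2\le\eta$, so all singular values of $\Psi$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

Let $R$ have columns $h_1,\dots,h_{r_0}$, followed by zero columns. Its code uses no decoy, has rank $r_0\le r$, and has $a_0r_0\le s$ nonzero entries.

**The run.** Suppose that $S$ contains only decoys, $u$ of them from group $j$. Decoys in other groups are orthogonal to $h_j$ and to group $j$. Therefore
$$\|\Pi_Sh_j\|^2=\frac{u\varepsilon^2}{1+(u-1)\varepsilon^2}\le\frac14.\tag{7}$$
Column $j\le r_0$ of the residual is either $h_j$ or $\Pi_S^\perp h_j$. In both cases it equals $\beta_jh_j$, with $\beta_j\in[3/4,1]$, plus a combination of the vectors $f_{j,l}$ of selected decoys.

An unselected decoy of group $j$, paired with column $j$, thus scores $\beta_j\varepsilon\ge3\varepsilon/4$. Every pair that involves an atom $e_i$ scores at most $a_0^{-1/2}=\varepsilon/2$. Pairs are taken in decreasing order of score, so by induction no $e_i$ is selected before all $r_0w$ decoys.

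Consequently, $S$ contains only decoys whenever $|S|\le r_0w$. For such $S$, (7) gives
$$\|R-\mathrm{Fit}(S,T)\|_F^2\ge\|\Pi_S^\perp R\|_F^2\ge\tfrac34\|R\|_F^2.\qquad∎$$

### A.4 Proof of Theorem 4.3

One lemma handles both passes of Algorithm 2.

**Lemma A.6 (Pooled selection).** *Suppose that $F_0\in\mathcal F$ satisfies $\|v^TRF\|\le\kappa\|v^TRF_0\|$ for all vectors $v$ and all $F\in\mathcal F$. Let $S=\mathrm{Pool}(X,\Psi,\mathcal F,n_a)$. Let $S_t$ be the set before step $t$, let $i_t,F_t$ be the maximizers in that step, and put $p_t=\Pi_{S_t}^\perp\psi_{i_t}$. If*
$$\|\Pi_{A\cup S}QF_0\|_F^2\le\omega^2\quad\text{and}\quad\sum_t\|p_t^TQF_t\|^2\le\omega^2,\tag{8}$$
*then $\|\Pi_S^\perp RF_0\|_F\le2\omega$.*

*Proof.* Write $RF_0=\sum_{i\in A}\psi_i\zeta_i^T$, and put $z_i=\|\zeta_i\|$ and $\rho_t=\|\Pi_{S_t}^\perp RF_0\|_F^2$. Conditioning gives $\|z_{A\setminus S_t}\|^2\le\kappa\rho_t$.

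Suppose that $\rho_{n_a+1}>4\omega^2$. Let $m_t=\|p_t^TXF_t\|$ be the best score in step $t$, and let $c_t=\|z_{A\setminus S_t}\|_1/\rho_t$. The first bound in (8) gives
$$\frac{\rho_t}{2}\le\rho_t-\omega\sqrt{\rho_t}\le\langle\Pi_{S_t}^\perp RF_0,XF_0\rangle=\sum_{i\in A\setminus S_t}\psi_i^T\Pi_{S_t}^\perp XF_0\zeta_i\le m_tc_t\rho_t.$$
The assumption on $F_0$ gives $m_t\le\kappa\sqrt{\Delta\rho_t}+\|p_t^TQF_t\|$. Hence
$$1\le8c_t^2\big(\kappa^2\Delta\rho_t+\|p_t^TQF_t\|^2\big).$$
Sum over $t$. For the first term use Lemma A.3. For the second use (8) and $c_t^2\le\kappa a/\rho_{n_a+1}$. We obtain $n_a\le32\kappa^3a+2\kappa a$, which contradicts the choice of $n_a$. ∎

Put $\nu=\nu_{2r}(2n_a,2n_b)$. For $m\ge a$ we have $\log\binom{I}{\min\{m,I\}}\le m\log(eI/a)$, and similarly on the right. By Lemma A.1, with probability at least $1-\delta/3$,
$$\nu^2=O_\kappa\big(\tau^2(\mathcal D+\log(1/\delta))\big).\tag{9}$$
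This is also $O_\kappa(\tau^2abL)$, because $r(a+b)\le2ab$.

**The first pass.** Take $F_0=\Phi_B$. Every vector $y=R^Tv$ lies in the span of $\Phi_B$, so $\|\Phi_B^Ty\|\ge\kappa^{-1/2}\|y\|$. Also $\|\Phi_{T_0}^Ty\|\le\kappa^{1/2}\|y\|$ whenever $|T_0|=b$. Thus $F_0$ meets the assumption of Lemma A.6.

There are at most $(IJ)^{bn_a}$ sequences $(i_t,F_t)_{t\le n_a}$. For a fixed sequence, each left side in (8) is the squared norm of a linear image of $Q$. The two linear maps have norm at most $\sqrt\kappa$, by (O) and conditioning, and rank at most $2n_ab$. The $\chi^2$ bound and a union bound show that (8) holds with $\omega^2=O_\kappa(\tau^2abL)$, with probability at least $1-\delta/3$. On this event,
$$\|\Pi_S^\perp R\|_F^2\le\kappa\|\Pi_S^\perp R\Phi_B\|_F^2=O_\kappa(\tau^2abL).$$
The same bound holds for $\|R\,\Pi_T^\perp\|_F^2$, again with probability at least $1-\delta/3$.

Assume all three events. Enlarging $S$ and $T$ does not increase these two norms. By Lemma A.2, there is a deterministic $\theta\ge0$ with $\theta^2=O_\kappa(\tau^2abL)$ such that
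$$\|R-\tilde R\|_F\le\theta/2,\qquad\|R-R_{reconst}\|_F\le\theta/2.\tag{10}$$
This proves the first bound in the minimum.

**The second pass.** The matrix $H=\Pi_{A\cup S'}Q\tilde V\tilde V^T$ has rank at most $r$, lies in $\mathcal H(A\cup S',T)$, and satisfies $\langle H,Q\rangle=\|H\|_F^2$. Hence $\|\Pi_{A\cup S'}Q\tilde V\|_F\le\nu$. Together with (O), this gives (8) for $\mathcal F=\{\tilde V\}$ with $\omega=\nu$. By Lemma A.6,
$$\|\Pi_{S'}^\perp R\tilde V\|_F\le2\nu.$$

Let $\Pi_+$ project onto the left singular vectors of $R$ with singular values above $\theta$. Put $R_+=\Pi_+R$ and $R_-=R-R_+$. Since $\tilde R(\mathrm{Id}-\tilde V\tilde V^T)=0$, (10) gives, for every $v$,
$$\|v^TR_+(\mathrm{Id}-\tilde V\tilde V^T)\|\le\tfrac\theta2\|\Pi_+v\|\le\tfrac12\|v^TR_+\|.$$
Thus $\|v^TR_+\|\le2\|v^TR_+\tilde V\|$. Applying this to the rows of $\Pi_{S'}^\perp$ yields
$$\|\Pi_{S'}^\perp R\|_F\le2\|\Pi_{S'}^\perp R_+\tilde V\|_F+\|R_-\|_F\le4\nu+3\|R_-\|_F.$$
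The same bound holds for $\|R\,\Pi_{T'}^\perp\|_F$. Lemma A.2 then gives
$$\|R-R_{reconst}\|_F\le10\nu+6\|R_-\|_F.$$
With (9), this proves the second bound in the minimum.

**The expected error.** Algorithm 2 does not depend on $\delta$, so we may integrate the bound over $\delta\in(0,1)$. For $\delta\ge(IJ)^{-2}$ we have $L\le3\log(3IJ)$. The sum over small singular values then vanishes under the stated signal condition, and this range contributes $O_\kappa(\tau^2\mathcal D)$. For $\delta<(IJ)^{-2}$ we use the first bound in the minimum. Since $ab\le IJ$, this range contributes $O_\kappa(\tau^2)$. ∎
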